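# THE PRICE OF SCALE INVARIANCE: REGRET VERSUS LAST-ITERATE CONVERGENCE FOR DETERMINISTIC LEARNERS IN HIGH-DIMENSIONAL MATRIX GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Radial IREG-PRM$^+$ combines scale invariance, $O(\sqrt T)$ adversarial regret, and last-iterate convergence in zero-sum matrix games, but its worst-case gap over normalized games is $\Omega(T^{-1+\alpha})$ for its radial exponent $\alpha$. We determine how far any deterministic learner can improve this combination when the guarantees depend at most polylogarithmically on the dimension. On the simplex, a scale-invariant learner with uniform last-iterate rate $\widetilde O(t^{-\gamma})$, $\gamma\in[1,3/2]$, must have regret $\widetilde\Omega(T^{\gamma-1/2})$. On the Euclidean ball, a dimension-free rate $O(t^{-\gamma})$, $\gamma\in[1/2,1)$, forces regret $\Omega(T^\gamma)$, and the optimal rate $O(1/t)$ forces regret $\Omega(T/\log T)$. We construct uncoupled scale-invariant learners that match these bounds, up to constants on the ball and up to logarithms on the simplex, where the construction relies on exact real arithmetic. At optimal regret, scale invariance therefore costs a factor of about $\sqrt T$ in the last-iterate rate in both geometries. Finally, in the larger class of smooth concave–convex games, we extend the Euclidean lower bound to randomized learners with high-probability guarantees.

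## 1 INTRODUCTION

A learning algorithm for games should have small regret against any opponent, and its current strategy should approach equilibrium in self-play. When the payoff scale is known, these goals are compatible: Cai & Zheng (2023) attain both $O(\sqrt T)$ regret and the optimal dimension-free last-iterate rate $O(1/T)$ in Euclidean geometry. Regret matching (Hart & Mas-Colell, 2000) suggests a third goal, *scale invariance*: multiplying all utilities by a positive constant should not change the play.

Anonymous (2027) recently obtained all three properties with Radial IREG-PRM$^+$. For $\alpha\in(0,1/2)$, its last iterate converges at a stretched-exponential rate with game-dependent constants. Uniformly over normalized games, that work proves an $\Omega(T^{-1+\alpha})$ lower bound, matches it in a degenerate case, and compares it with the rate of Cai & Zheng (2023). The lower bound concerns one update rule, so it does not say whether the loss can be avoided. This leads to our question:

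> *What is the best uniform last-iterate rate of a scale-invariant learner with a given adversarial regret?*

We answer it for deterministic learners in the usual regime of oracle complexity, where bounds may not grow polynomially with the dimension. The obstruction is that a scale-invariant learner must keep its regret small relative to the utilities it has *observed*. Fast last-iterate convergence can keep those utilities far below the scale of the game. Our contributions are as follows.

1. **Lower bound on the simplex.** Deterministic scale-invariant learners with $\widetilde O(\sqrt T)$ regret cannot have a uniform rate $\widetilde O(t^{-\gamma})$ for any $\gamma>1$. With a known scale, $\gamma=3/2$ is attainable.
2. **Lower bound on the ball.** Here the limit is $\gamma=1/2$, against $\gamma=1$ with a known scale. The double optimality of Cai & Zheng (2023) is thus impossible for deterministic scale-invariant learners, already in bilinear games.
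3. **Matching upper bounds.** Uncoupled learners attain the whole trade-off curve, up to constants on the ball and logarithms on the simplex. The simplex construction encodes vectors in exact real numbers and serves only to prove tightness.
4. **Randomized learners.** For smooth concave–convex games on balls, the lower bound also holds for randomized learners whose guarantees hold with high probability.

## 2 RELATED WORKS

**Scale-invariant learning in games.** Zhang et al. (2026) introduce IREG-PRM$^+$. Li & Huang (2026a;b) study the instance-wise linear last-iterate convergence of this method and of a single-call variant. Tsuchiya et al. (2026) obtain scale-invariant self-play regret $O(\log d)$ in units of the payoff range of the whole matrix. An adversarial bound for a scale-invariant learner is instead in units of the observed utilities, and our trade-off comes from this difference. Hadiji & Stoltz (2023) prove a trade-off of a similar product form for stochastic bandits with unknown range.

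**Oracle complexity of matrix games.** The best accuracy after $T$ deterministic queries is $\Theta(1/T)$ in Euclidean geometry (Nemirovski, 2004; Ouyang & Xu, 2021). On the simplex it is $\widetilde\Theta(T^{-3/2})$ (Kornowski & Shamir, 2024; Karmarkar et al., 2026), and Wu & Fang (2026) extend that lower bound to randomized algorithms. For deterministic scale-invariant learners with optimal regret, our bounds are larger by a factor of about $\sqrt T$. Our hard game uses the chain of adaptively chosen orthogonal directions from this literature, in a form closest to Kornowski & Shamir (2024). We make the weights grow along the chain, at a speed set by the learner's own rate, and apply the learner's guarantee to every truncation.

## 3 PRELIMINARY

**Matrix Games with Gradient Feedback.** Both players have the strategy set $X$, which is either the simplex $\Delta_d$ or the ball $\mathbb B_d=\{1\}\times\{\xi\in\mathbb R^d:\|\xi\|_2\le1\}$. The constant coordinate allows the payoff $x^\top Ay$ to contain linear terms. Let $Z=X\times X$ and
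$$|u|=\max_{p\in X}|\langle u,p\rangle|,\qquad |A|=\max_{(x,y)\in Z}|x^\top Ay|.$$
On the simplex these are the largest absolute entries. On the ball, $\|u\|_2\le|u|\le\sqrt2\|u\|_2$.

In round $t$ the players choose $z^t=(x^t,y^t)$ and receive their respective components of $(u_x^t,u_y^t)=F(z^t)$, where $F(x,y)=(Ay,-A^\top x)$. Note that $\langle F(z),z\rangle=0$. The gap
$$\mathrm{Gap}(z)=\max_{p\in X}p^\top Ay-\min_{q\in X}x^\top Aq=\max_{z'\in Z}\langle F(z),z'-z\rangle$$
is convex and is at most $|Ay|+|A^\top x|$. It bounds each player's one-round regret. For $i\in\{x,y\}$, put
$$\mathrm{Reg}_i(T)=\max_{p\in X}\sum_{t\le T}\langle u_i^t,p-z_i^t\rangle,\qquad G_i^T=\max_{t\le T}|u_i^t|.$$
The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of the logarithms of dimension and time.

**Scale-Invariant Guarantees.** A learner is *uncoupled* if its play depends only on its own past utility vectors. It is *scale-invariant* if multiplying these vectors by a common $c>0$ leaves its play unchanged. Suppose that two scale-invariant learners have regret at most $R_T$ on all sequences with $|u^t|\le1$, and self-play gap at most $\delta_t$ on all games with $|A|\le1$. By rescaling, this is equivalent to
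$$\mathrm{Reg}_i(T)\le R_T\,G_i^T\quad\text{on all sequences},\tag{R}$$
$$\mathrm{Gap}(z^t)\le\delta_t\,|A|\quad\text{in self-play on all games}.\tag{L}$$

## 4 UNIFORM WORST-CASE LOWER BOUND UNDER SCALE INVARIANCE

The next theorem needs (R) only in self-play, and it allows the players to share all their observations.

**Theorem 4.1** (Trade-off between regret and last-iterate rate)**.** *Fix $T$ and positive numbers $\delta_1,\dots,\delta_T$ with $\delta_1\ge1$. Suppose that two deterministic learners satisfy (R) at time $T$, and (L) for all $t\le T$, in self-play on every game over $X$.*

*(a) If $X=\mathbb B_d$ with $d\ge2T$ and $\delta_t$ is nonincreasing, then*
$$R_T\sum_{t=1}^T\delta_t\ \ge\ \frac T9.$$

*(b) If $X=\Delta_d$ with $d=8T$ and $\sqrt t\,\delta_t$ is nonincreasing, then, with $\lambda=\sqrt{2\log(4d^2T)}$,*
$$R_T\sum_{t=1}^T\sqrt t\,\delta_t\ \ge\ \frac{T}{8\lambda}.$$

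Taking $\delta_t=Ct^{-\gamma}$, with any logarithmic factors in $C$ evaluated at $t=T$, gives the following.

**Corollary 4.2.** *Consider deterministic scale-invariant learners defined in every dimension.*

*(a) On the ball, $\delta_t=O(t^{-\gamma})$ with a dimension-free constant implies $R_T=\Omega(T^\gamma)$ for $\gamma\in[1/2,1)$, and $R_T=\Omega(T/\log T)$ for $\gamma=1$, in dimension $2T$.*

*(b) On the simplex, $\delta_t=\widetilde O(t^{-\gamma})$ with $\gamma\in[1,3/2]$ implies $R_T=\widetilde\Omega(T^{\gamma-1/2})$ in dimension $8T$.*

We now build the hard games. In case (a), let $n=d$ and let $\pi$ delete the constant coordinate. In case (b), let $n=4T$ and $\pi x=(x_j-x_{n+j})_{j\le n}$. Then $\pi X$ is the unit ball of $\ell_2^n$ or $\ell_1^n$, respectively. Write $\|\cdot\|_*$ for the dual norm, and set
$$\text{(a)}\ \ \omega_k=\delta_k,\ \ W=\sum_{k\le T}\omega_k;\qquad\quad\text{(b)}\ \ \omega_k=\sqrt k\,\delta_k,\ \ W=2\sum_{k\le T}\omega_k.$$
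Define $w_0=1$, $w_k=\sqrt{\omega_k/W}$, and $a_k=1/(w_{k-1}w_k)$. Since $(w_k)$ is nonincreasing and $\omega_1\ge1$,
$$a_1\le\dots\le a_T,\qquad a_k\le W/\omega_k,\qquad a_1\le W.\tag{1}$$

Given $v_1,\dots,v_T\in\mathbb R^n$ with $\|v_k\|_*\le1$, let $s_k(z)=\langle v_k,\pi x\rangle$ for odd $k$ and $s_k(z)=\langle v_k,\pi y\rangle$ for even $k\ge2$. Let $s_0$ be the linear function of $y$ that equals $1$ on $X$. For $m\le T$, define the game $A_m$ by
$$x^\top A_my=f_m(z)=\sum_{k=1}^m(-1)^{k+1}a_k\,s_{k-1}(z)\,s_k(z).\tag{2}$$
Its utility operator and gap are denoted by $F_m$ and $\mathrm{Gap}_m$.

**Lemma 4.3** (Weighted chain)**.** *For every $z\in Z$:*

*(i) If $s_k(z)=0$ for all $k\ge t$, then $F_m(z)=F_t(z)$ for all $m\ge t$.*

*(ii) $|A_my|+|A_m^\top x|\le\mathrm{Gap}_m(z)+2a_1$.*

*(iii) If $z^\circ\in Z$ satisfies $s_k(z^\circ)=w_k$ for all $k$, then $\langle F_T(z),z^\circ-z\rangle=1-s_T(z)/w_T$.*

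*Proof.* (i) For $k>t$, both factors of $s_{k-1}s_k$ vanish at $z$, and so does its gradient.

(ii) For suitable vectors $g_x,g_y$, we have $f_m(p,y)=\langle g_x,\pi p\rangle$ and $f_m(x,q)=a_1s_1(z)+\langle g_y,\pi q\rangle$ for all $p,q\in X$. Hence
$$|A_my|=\|g_x\|_*,\qquad|A_m^\top x|=\|g_y\|_*+a_1|s_1(z)|,\qquad\mathrm{Gap}_m(z)=\|g_x\|_*+\|g_y\|_*-a_1s_1(z).$$
The claim follows from $|s_1(z)|\le1$.

(iii) The left side equals $f_T(x^\circ,y)-f_T(x,y^\circ)$. For either parity of $k$, term $k$ contributes
$$a_k\big(s_{k-1}(z)w_k-w_{k-1}s_k(z)\big)=\frac{s_{k-1}(z)}{w_{k-1}}-\frac{s_k(z)}{w_k}.$$
The sum telescopes. □

*Proof of Theorem 4.1.* **Step 1: One trajectory for all truncations.** In round $t$, the earlier feedback determines $z^t$. Let $\mathcal S_t$ be the orthogonal complement of $v_1,\dots,v_{t-1}$ together with $\pi x^1,\dots,\pi x^t$ for odd $t$, or with $\pi y^1,\dots,\pi y^t$ for even $t$. Its codimension is less than $2T$.

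In case (a), let $v_t$ be a unit vector in $\mathcal S_t$. In case (b), take a vertex of $\mathcal S_t\cap[-1,1]^n$ and multiply it by an independent uniform sign to get $v_t$. A vertex has at least $n-2T$ coordinates equal to $\pm1$, so $\|v_t\|_2^2\ge n/2$.

Return the feedback $F_t(z^t)$. By construction, $s_k(z^t)=0$ for all $k\ge t$. By Lemma 4.3(i), for *every* $m\le T$, the first $m$ rounds coincide with self-play on $A_m$.

**Step 2: The regret is linear.** Choose $z^\circ$ with
$$\pi x^\circ=\sum_{k\text{ odd}}\frac{w_kv_k}{\|v_k\|_2^2},\qquad\pi y^\circ=\sum_{k\ge2\text{ even}}\frac{w_kv_k}{\|v_k\|_2^2}.$$
This is feasible. In case (a), the squared $\ell_2$ norms are at most $\sum_{k\ge1}w_k^2=1$. In case (b), the squared $\ell_1$ norms are at most $n\sum_{k\ge1}w_k^2/\|v_k\|_2^2\le2\sum_{k\ge1}w_k^2=1$. Orthogonality gives $s_k(z^\circ)=w_k$. By Lemma 4.3(iii), self-play on $A_T$ satisfies
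$$\mathrm{Reg}_x(T)+\mathrm{Reg}_y(T)\ge T.\tag{3}$$

**Step 3: The observed utilities are small.** Apply (L) in round $t$ to the game $A_t$. Lemma 4.3(ii) and Eq. 1 give
$$|u_i^t|\le\delta_t|A_t|+2W.\tag{4}$$

In case (a), Bessel's inequality gives $\sum_{k\ge1}s_k^2\le2$ on $Z$. Thus $|f_t|\le a_t\sum_{k\le t}(s_{k-1}^2+s_k^2)/2\le\frac52a_t$. By Eqs. 1 and 4, $G_i^T\le\frac92W$. Now (R) and Eq. 3 give $T\le9R_TW$.

In case (b), each entry of $A_t$ is a martingale in $t$ whose $k$th increment is at most $a_k$ in absolute value. By Azuma's inequality, its absolute value exceeds $\lambda\sqrt t\,a_t$ with probability at most $2e^{-\lambda^2/2}=1/(2d^2T)$. Some choice of signs therefore gives $|A_t|\le\lambda\sqrt t\,a_t$ for all $t\le T$. For this choice, $G_i^T\le(\lambda+2)W\le2\lambda W$. Now (R) and Eq. 3 give $T\le4\lambda R_TW$. □

On the simplex, the regret bound of Anonymous (2027) contains a factor $\sqrt d$, so Theorem 4.1 does not determine the uniform rate of their particular algorithm. On the ball, the same update runs with the second-order cone in place of the orthant, and the factor disappears (Appendix A).

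**Corollary 4.4.** *For $\alpha\in[0,1/2)$, Radial IREG-PRM$^+$ on the ball has no dimension-free uniform rate $O(t^{-\gamma})$ with $\gamma>1/2$. In particular, the rate $O(t^{-1+\alpha})$ is excluded.*

## 5 MATCHING UPPER BOUND WITH UNCOUPLED LEARNERS

**Theorem 5.1** (The trade-off is tight)**.** *With exact feedback and exact real arithmetic, for each $\gamma$ below there are deterministic, uncoupled, scale-invariant learners that satisfy (R) and (L) at all times, with the following rates.*

*(a) On the ball, for $\gamma\in[1/2,1]$: $\delta_t=O(t^{-\gamma})$ and $R_T=O(T^\gamma)$, improving to $R_T=O(T/\log(T+1))$ at $\gamma=1$. The constants are universal.*

*(b) On the simplex, for $\gamma\in[1,3/2]$: $\delta_t=\widetilde O(t^{-\gamma})$ and $R_T=\widetilde O(T^{\gamma-1/2})$.*

The learners run an equilibrium solver in the background.

**Definition 5.2** (Solver)**.** *A solver is a deterministic, uncoupled, scale-invariant procedure. In step $k$ it queries a profile $(p^k,q^k)\in Z$, and the players receive the responses $Aq^k$ and $-A^\top p^k$, respectively. It then holds a candidate $\bar z^k$, a convex combination of the first $k$ queries with weights known to both players. We write $M_k$ for the largest norm $|\cdot|$ of a response in the first $k$ steps.*

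The accuracy must be relative to $M_k$, which can be much smaller than $|A|$. The following lemma is proved in Appendix B.

**Lemma 5.3.** *On the ball, there is a solver with $\mathrm{Gap}(\bar z^k)\le65/\sum_{j\le k}M_j^{-1}$, read as $0$ if $M_1=0$. On the simplex, there is a solver with $\mathrm{Gap}(\bar z^k)\le e_kM_k$, where $e_k=\widetilde O(k^{-3/2})$.*

Let $\theta_k=k^{-\gamma}$. Put $\kappa_k=65/\sum_{j\le k}\theta_j$ on the ball and $\kappa_k=e_k/\theta_k$ on the simplex. In both cases,
$$\mathrm{Gap}(\bar z^k)\le\kappa_k\max_{j\le k}\theta_jM_j.\tag{5}$$
Define $\rho_T=46\sqrt T+16\sum_{k\le T}\kappa_k$.

Each player knows its component of $F(\bar z^k)$. If the players play $(1-\eta)\bar z^k+\eta b$ with $\eta>0$, each can therefore *recover* its component of $F(b)$. This use of linearity follows Cai et al. (2025). The fallback rule below is a standard device (Daskalakis et al., 2011).

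**Algorithm 1** (player $i$)**.** Play the solver's first query and pass it the response. Then execute blocks $k=1,2,\dots$ as follows.

1. **Announcement**, only if $k$ is a perfect square. Play $\bar z_i^k$ for one round. Then repeat twice: take a response $g$ of largest norm among those obtained so far, including in announcements; choose $b_i\in\arg\max_{p\in X}|\langle g,p\rangle|$; play $(1-\theta_k)\bar z_i^k+\theta_kb_i$; and recover the response to $b=(b_x,b_y)$.
2. **Probe.** Mix the solver's next query into $\bar z_i^k$ with weight $\theta_{k+1}/(k+1)$, and play the result. Recover the response and pass it to the solver.

**Fallback.** If $\mathrm{Reg}_i(t)>\rho_tG_i^t$ after some round, or the feedback leaves the next instruction undefined, switch permanently to scale-free FTRL. Throughout, ties are broken lexicographically.

Scale-free FTRL is scale-invariant and has regret $O(G_i^T\sqrt T)$ on the ball and $O(G_i^T\sqrt{T\log d})$ on the simplex (Orabona & Pál, 2018). Hence Algorithm 1 is scale-invariant.

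*Proof of Theorem 5.1.* We first consider self-play with the fallback disabled.

**Step 1: Last-iterate rate.** A round $t$ in block $k$ satisfies $t\le1+k+3\sqrt k\le5k$. By convexity, $\mathrm{Gap}(z^t)\le\mathrm{Gap}(\bar z^k)+2\theta_k|A|$. Lemma 5.3 and $M_j\le|A|$ give the stated $\delta_t$.

**Step 2: An announcement shows the scale to both players.** Consider an announcement in block $k$ that is completed by round $T$. At its start one player, say the row player, holds a response $g=Aq$ with $q\in X$ and $|g|\ge M_k$. Its choice $b_x$ satisfies
$$|A^\top b_x|\ge|b_x^\top Aq|\ge M_k.$$
The column player observes both $-A^\top\bar x^k$ and $-(1-\theta_k)A^\top\bar x^k-\theta_kA^\top b_x$. Thus $\theta_kM_k\le2G_y^T$. The column player now holds a response of norm at least $M_k$, so the second repetition gives $\theta_kM_k\le2G_x^T$.

Let $K$ be the last block whose announcement is completed by round $T$. If there is none, then $T\le3$ and $\mathrm{Reg}_i(T)\le6G_i^T$. Otherwise, for each $j\le K$ there is a square $k$ with $j\le k\le\min\{4j,K\}$. Since $\gamma\le3/2$,
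$$\theta_jM_j\le8\theta_kM_k\le16G_i^T\qquad(j\le K).\tag{6}$$

**Step 3: Self-play regret.** By Eqs. 5 and 6, the regret in the probe of a block $k<K$ is at most
$$\mathrm{Gap}(\bar z^k)+\frac{2\theta_{k+1}M_{k+1}}{k+1}\le\Big(16\kappa_k+\frac{32}{k+1}\Big)G_i^T.$$
The remaining rounds are the first round, at most $3\sqrt T$ announcement rounds, and at most $2\sqrt K+1$ later probes. There are at most $7\sqrt T$ of them, and each costs at most $2G_i^T$. Since $\sum_{k\le T}1/(k+1)\le\log(T+1)\le\sqrt T$, we obtain $\mathrm{Reg}_i(T)\le\rho_TG_i^T$. The fallback is therefore never triggered in self-play.

**Step 4: Adversarial regret.** On any sequence, the regret accumulated before the switch is at most $(\rho_T+2)G_i^T$. Adding the regret of scale-free FTRL proves (R). It remains to evaluate $\rho_T$. On the ball, $\kappa_k\le65k^{\gamma-1}$, and $\kappa_k\le65/\log(k+1)$ when $\gamma=1$. On the simplex, $\kappa_k=\widetilde O(k^{\gamma-3/2})$. Summing over $k$ gives the stated $R_T$. □

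**Comparison with a known scale.** Suppose that the players know a bound $B$ on $|A|$ and on all utilities, and measure regret in units of $B$. They can replace the fallback test by $\mathrm{Reg}_i(t)>B\sum_{s\le t}\delta_s$, which Step 1 rules out in self-play. They then obtain regret $\widetilde O(B\sqrt T)$ together with $\gamma=1$ on the ball or $\gamma=3/2$ on the simplex. Under scale invariance, the best exponents at this regret are $1/2$ and $1$.

## 6 LOWER BOUND FOR RANDOMIZED LEARNERS

The proof of Theorem 4.1 chooses the game in response to the play, which requires determinism. In smooth games, this restriction can be removed. Let both players choose from the unit ball of $\mathbb R^n$, and let the payoff $f$ be concave in $x$ and convex in $y$. The feedback is $F=(\nabla_xf,-\nabla_yf)$. Regret is computed from these vectors as before, with $|\cdot|=\|\cdot\|_2$. Put
$$\mathrm{Gap}_f(z)=\max_pf(p,y)-\min_qf(x,q),\qquad L(f)=\|\nabla f(0)\|_2+\mathrm{Lip}(\nabla f).$$

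**Theorem 6.1.** *Let $\delta_1\ge\dots\ge\delta_T>0$ with $\delta_1\ge1$. Let $W=\sum_{t\le T}\delta_t$ and $n\ge2^{15}T^3(W/\delta_T)^2$. Suppose that two possibly randomized learners satisfy the following in self-play on every such $f$ with $L(f)<\infty$:*

- *For each $t\le T$, $\mathrm{Gap}_f(z^t)\le\delta_tL(f)$ with probability at least $1-1/(8t^2)$.*
- *With probability at least $1/2$, both players have $\mathrm{Reg}_i(T)\le R_TG_i^T$.*

*Then $R_T\sum_{t\le T}\delta_t\ge T/40$.*

The proof, in Appendix C, flattens each link of the chain near the origin. This follows the robust zero-chain method (Woodworth & Srebro, 2016; Carmon et al., 2020), which has also been used for saddle-point problems (arXiv:2612.50851).

## 7 CONCLUSIONS

We determined the trade-off between regret and uniform last-iterate convergence for deterministic scale-invariant learners in high-dimensional matrix games, up to constants on the ball and logarithms on the simplex. With $\widetilde O(\sqrt T)$ regret, other learners can pass the $T^{-1+\alpha}$ barrier of Radial IREG-PRM$^+$ on the simplex, but only as far as $\widetilde\Theta(1/T)$. On the ball, the best rate with $O(\sqrt T)$ regret is $\Theta(1/\sqrt T)$. Our lower bounds use a dimension that grows with the horizon, so they do not restrict guarantees with arbitrary dependence on the dimension. They also do not cover randomized learners whose guarantees are required only for bilinear payoffs.

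## REFERENCES

Anonymous. Non-asymptotic last-iterate convergence for scale-invariant regret-matching algorithms in matrix games. Under review at *ICLR*, 2027.

Y. Cai and W. Zheng. Doubly optimal no-regret learning in monotone games. In *ICML*, 2023.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. In *NeurIPS*, 2025.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Daskalakis, A. Deckelbaum, and A. Kim. Near-optimal no-regret algorithms for zero-sum games. In *SODA*, 2011.

H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *JMLR*, 2023.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

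G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).

B. Li and L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026a.

B. Li and L. Huang. Linear last-iterate convergence of single-call scale-invariant regret matching. arXiv:2611.36410, 2026b.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

*Optimal oracle complexity of saddle-point problems with nonlinear coupling.* arXiv:2612.50851.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.

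T. Tsuchiya, H. Luo, and S. Ito. Scale-invariant fast convergence in games. arXiv:2602.11857, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. In *EC*, 2026.

## A RADIAL IREG-PRM$^+$ ON THE BALL

Let $\mathcal K=\mathbb R_+X$, let $\Pi_{\mathcal K}$ be the Euclidean projection onto it, and let $\mathbf 1$ be the vector with $\langle\mathbf 1,\cdot\rangle=1$ on $X$. Start from $Y^1=0$. If $Y^t=0$, set $Q^t=m^t=0$ and play a fixed anchor. Otherwise set $m^t=u^{t-1}$ and
$$Q^t=\Pi_{\mathcal K}(Y^t+m^t-\nu_t\mathbf 1),\qquad z^t=Q^t/\langle\mathbf 1,Q^t\rangle.$$
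Here $\nu_t$ is chosen, by the intermediate value theorem, so that $\|Q^t\|_2=\|Y^t\|_2$. Then update
$$E^t=u^t-m^t-\langle u^t-m^t,z^t\rangle\mathbf 1,\qquad Y^{t+1}=(1+1/t)^\alpha\,\Pi_{\mathcal K}(Q^t+E^t).$$
For $X=\Delta_d$, this is the algorithm of Anonymous (2027). We adapt their regret argument to $X=\mathbb B_d$.

*Proof of Corollary 4.4.* Write $v\succeq v'$ for $v-v'\in\mathcal K$. The cone is self-dual, so $\Pi_{\mathcal K}v\succeq v$ and $\langle\Pi_{\mathcal K}v-v,\Pi_{\mathcal K}v\rangle=0$. When $Y^t\ne0$, this gives
$$\langle m^t-\nu_t\mathbf 1,Q^t\rangle=\langle Q^t-Y^t,Q^t\rangle\ge0,$$
that is, $\nu_t\le\langle m^t,z^t\rangle$. In both branches we therefore have
$$Y^{t+1}\succeq Q^t+E^t\succeq Y^t+u^t-\langle u^t,z^t\rangle\mathbf 1.$$
Summing and pairing with $p\in X$ gives $\mathrm{Reg}(T)\le\sqrt2\|Y^{T+1}\|_2$.

Let $G=\max_{t\le T}|u^t|$. Since $\langle Q^t,E^t\rangle=0$ and $\|E^t\|_2\le2(1+\sqrt2)G\le5G$,
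$$\|Y^{T+1}\|_2^2\le25G^2(T+1)^{2\alpha}\sum_{t\le T}t^{-2\alpha}.$$
Thus (R) holds with $R_T=O(\sqrt{T/(1-2\alpha)})$ in every dimension. Theorem 4.1(a) completes the proof. □

## B PROOF OF LEMMA 5.3

### B.1 The Ball

**Step 1: Measuring a profile.** To *measure* $(p,q)$, query it and then query $(p',q')$, where $p'$ maximizes $|\langle Aq,\cdot\rangle|$ and $q'$ maximizes $|\langle A^\top p,\cdot\rangle|$ over $X$. The row player learns $|p^\top Aq'|=|A^\top p|$, and the column player likewise learns $|Aq|$. Both then know
$$\mu(p,q)=\max\{|Aq|,|A^\top p|\}.$$

**Step 2: Extragradient with backtracking.** Measure the center $o$ of $Z$. If $\mu(o)=0$, then $o$ is an equilibrium and the solver stays there. Otherwise set $z_1=o$ and $\ell_1=\mu(o)=M_1$. Iteration $j$ takes six steps.

- Query $z_j$, and then query $\hat z_j=\Pi_Z(z_j+F(z_j)/\ell_j)$.
- Write $\hat z_j-z_j=(r_xh_x,r_yh_y)$, where $h_x,h_y$ are Euclidean unit vectors with zero constant coordinate. With $h=(h_x,h_y)$, measure $o+h$ and $o-h$. Let $\mu_j$ be the larger result.

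If $\mu_j\le\ell_j$, *accept*: set $z_{j+1}=\Pi_Z(z_j+F(\hat z_j)/\ell_j)$ and $\ell_{j+1}=\ell_j$. Otherwise set $z_{j+1}=z_j$ and $\ell_{j+1}=2\mu_j$. The candidate is the weighted average of $o$, with weight $2/\ell_1$, and of the accepted $\hat z_j$, with weights $1/\ell_j$. Let $\Lambda$ be the total weight. This procedure is uncoupled and scale-invariant.

**Step 3: Accuracy.** In an accepted iteration, linearity gives $\|Ah_y\|_2\le\ell_j$ and $\|A^\top h_x\|_2\le\ell_j$. Hence $\|F(\hat z_j)-F(z_j)\|_2\le\ell_j\|\hat z_j-z_j\|_2$. This bound and the optimality conditions of the two projections give, for every $z\in Z$,
$$\begin{aligned}\tfrac2{\ell_j}\langle F(\hat z_j),z-z_{j+1}\rangle&\le\|z-z_j\|_2^2-\|z-z_{j+1}\|_2^2-\|z_{j+1}-z_j\|_2^2,\\ \tfrac2{\ell_j}\langle F(z_j),z_{j+1}-\hat z_j\rangle&\le\|z_{j+1}-z_j\|_2^2-\|z_{j+1}-\hat z_j\|_2^2-\|\hat z_j-z_j\|_2^2,\\ \tfrac2{\ell_j}\langle F(\hat z_j)-F(z_j),z_{j+1}-\hat z_j\rangle&\le\|z_{j+1}-\hat z_j\|_2^2+\|\hat z_j-z_j\|_2^2.\end{aligned}$$
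Adding these and telescoping over accepted iterations gives $\sum_j\langle F(\hat z_j),z\rangle/\ell_j\le\frac12\|z-o\|_2^2\le1$. Also $\langle F(o),z\rangle\le2\ell_1$. The candidate therefore has gap at most $5/\Lambda$.

Suppose that $k\ge2$ and that $J$ iterations are complete after step $k$, so $k\le6J+7$. List the rejected indices in order, followed by $J+1$. Along this list $\ell_j$ at least doubles, so the reciprocals sum to at most $2/\ell_1$. Thus $\Lambda\ge\sum_{j\le J+1}1/\ell_j$. Since $\ell_j\le2M_{6j-4}$,
$$\sum_{s\le k}\frac1{M_s}\le\frac1{\ell_1}+\sum_{j\le J+1}\frac{12}{\ell_j}\le13\Lambda.$$
This proves the bound for $k\ge2$. For $k=1$, use $\mathrm{Gap}(o)\le2M_1$. □

### B.2 The Simplex

We use Karmarkar et al. (2026, Theorem 1.1): *there is a deterministic algorithm that, for any $A\in[-1,1]^{d\times d}$, finds a profile of gap at most $\epsilon$ using at most $N(\epsilon)=\epsilon^{-2/3}\,\mathrm{polylog}(d/\epsilon)$ queries $(p,q)\mapsto(Aq,A^\top p)$ with $(p,q)\in Z$.*

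We first describe a centralized procedure that sees both responses. Its candidate is the queried profile of smallest gap.

**Step 1: Guessing the scale.** Query the uniform profile $o$, and let $\mu$ be the larger response norm. If $\mu=0$, stay at $o$. Otherwise run phases $r=1,2,\dots$ with $\epsilon=2^{-r}$. In phase $r$, for each $\ell\in\{\mu,2\mu,4\mu,\dots,2^r\mu\}$, run the cited algorithm on $A/\ell$ and query its output. Abandon a run if it becomes undefined or exceeds $N(\epsilon)$ queries.

Let $(p_j,q_j)_{j\le J}$ be the queries of this phase together with $o$. Let $A^*$ minimize $|A^*|$ among matrices with the same responses to them, and put $B=|A^*|\ge\mu$.

If $B>2^r\mu$, then $\mathrm{Gap}(o)\le2\mu\le2\epsilon B$. Otherwise some guess satisfies $B\le\ell\le2B$. That run is also a run on $A^*/\ell$, so its output has gap at most $2\epsilon B$ in $A^*$. The output was queried, so its gap in $A$ is the same. In either case, the candidate has gap at most $2\epsilon B$.

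**Step 2: Producing a response of norm at least $B$.** Let $\mathcal V$ be the space of matrices $\sum_{j\le J}(\xi_jq_j^\top+p_j\zeta_j^\top)$ with $\xi_j,\zeta_j\in\mathbb R^d$. A matrix $A'$ has the same responses as $A$ exactly when $A'-A\perp\mathcal V$. By linear programming duality,
$$B=\max\Big\{\langle V,A\rangle:V\in\mathcal V,\ \sum_{a,b}|V_{ab}|\le1\Big\}.$$
The responses determine this program. Choose a maximizer $V$, with rows $V_a$. Since $B=\sum_a(AV_a)_a\le\sum_a\|AV_a\|_\infty$, some nonzero row satisfies $\|AV_a\|_\infty\ge B\|V_a\|_1$.

The rank of $V$ is at most $2J$. Any product $Av$ can be computed by querying the normalized positive and negative parts of $v$. Hence $4J$ queries determine every $AV_a$ and identify such a row. Query the normalized positive and negative parts of this row. One of the responses has norm at least $B$.

This ends the phase, and the candidate now has gap at most $2^{1-r}M_k$. The first $r$ phases use at most $2^{2r/3}\,\mathrm{poly}(r,\log d)$ queries. Together with the trivial bound $2M_k$ during the first phase, this gives gap $\widetilde O(k^{-3/2})M_k$ after every query.

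**Step 3: Uncoupled implementation.** Begin with three queries. Let $(p^1,q^1)=o$. For $j=1,2$, let $p^{j+1}$ be a best response to $q^j$, and let $q^{j+1}$ be a best response to $p^j$. Both players can compute all nine numbers $(p^a)^\top Aq^b$.

Suppose that all double differences $(p^a-p^{a'})^\top A(q^b-q^{b'})$ vanish. Then
$$(p^3-p^2)^\top Aq^2=(p^3-p^2)^\top Aq^1\le0,$$
so $p^2$ is a best response to $q^2$. The symmetric argument applies to $q^2$. Thus $(p^2,q^2)$ is an equilibrium, and the solver stays there.

Otherwise, let $c=(p-p')^\top A(q-q')$ be the first nonzero double difference. Consider the query $(\sigma p+(1-\sigma)p',\ \tau q+(1-\tau)q')$ with $\sigma,\tau\in[0,1]$. The row player subtracts $Aq'$ from its response and pairs the result with $p-p'$, obtaining $\tau c$. The column player similarly obtains $\sigma c$. One query therefore transmits a real number in each direction.

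Fix an injection $\mathbb R^d\to[0,1]$. After each query of the centralized procedure, the players use one extra query to exchange their responses divided by $|c|$. Both can then run that procedure on $A/|c|$, keeping the candidate $o$ until it starts. This is uncoupled and scale-invariant. It doubles the number of steps and adds three, and the extra responses can only increase $M_k$. □

## C PROOF OF THEOREM 6.1

Take $w_k,a_k$ from case (a) of Section 4. Let $v_1,\dots,v_T$ be a uniformly random orthonormal frame in $\mathbb R^n$, independent of the learners' seed. Define $f_m$ by Eq. 2, with $\pi$ the identity and $s_0=1$. Put $\eta=1/(64a_T\sqrt T)$.

**Step 1: Flattening the links.** Let $\psi$ be the odd $C^1$ function whose derivative equals $1$ on $[0,\eta]$, decreases linearly to $0$ on $[\eta,3\eta]$, and vanishes afterwards. Let $\chi$ be the even $C^1$ function with $\chi(0)=0$ and $\chi''(s)=\mathbf 1\{\eta<|s|<3\eta\}$. Then $|\psi|\le2\eta$ and $|\chi'|\le2\eta$, and $|\psi''(a)\psi(b)|\le\chi''(a)$ almost everywhere.

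Each term of $f_m$ with $k\ge2$ has the form $\pm a_k\,ab$, where $a$ is the row player's coordinate and $b$ is the column player's. Define $\hat f_m$ by replacing each such term with
$$a_k\big[\pm\big(ab-\psi(a)\psi(b)\big)-\chi(a)+\chi(b)\big].$$
The bracket is concave in $a$ and convex in $b$, and its gradient vanishes on $[-\eta,\eta]^2$. Almost everywhere, its Hessian has diagonal entries at most $2$ and off-diagonal entries at most $1$ in absolute value. Each of its partial derivatives differs from that of $\pm ab$ by at most $4\eta$. Every coordinate occurs in at most two terms, and $\|\nabla\hat f_m(0)\|_2=a_1$. Therefore
$$L(\hat f_m)\le7a_m,\qquad\|\nabla\hat f_m-\nabla f_m\|_2\le8\eta a_T\sqrt T=\tfrac18.\tag{7}$$

**Step 2: Coupling the truncations.** Define a reference run by answering round $t$ according to $\hat f_t$. Its iterate $z^t$ depends only on the seed and on $v_1,\dots,v_{t-1}$. Conditionally on these, each $v_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Hence $\mathbb E[s_k(z^t)^2]\le1/(n-T)$. By Chebyshev's inequality and $a_T\le W/\delta_T$, the event
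$$|s_k(z^t)|\le\eta\quad\text{for all }t\le k\le T\tag{8}$$
fails with probability at most $T^2/((n-T)\eta^2)\le1/4$.

On this event, all terms with $k>t$ have zero gradient at $z^t$. For every $m$, the first $m$ rounds of the reference run then coincide with self-play on $\hat f_m$ under the same seed.

Consider also the gap guarantee in round $t$ of self-play on $\hat f_t$, for each $t$, and the regret guarantee in self-play on $\hat f_T$. Together with Eq. 8, their failure probabilities sum to at most $\frac14+\frac{\pi^2}{48}+\frac12<1$. Fix an outcome where all of them hold.

**Step 3: Conclusion.** The strategy space has diameter less than $3$, so Eq. 7 gives $\mathrm{Gap}_{f_t}\le\mathrm{Gap}_{\hat f_t}+\frac38$. By Lemma 4.3(ii) and Eqs. 1 and 7,
$$\|u_i^t\|_2\le7\delta_ta_t+\tfrac38+2a_1+\tfrac18\le10W.$$
Take $z^\circ$ as in the proof of Theorem 4.1. By Lemma 4.3(iii), Eqs. 7 and 8, and $1/w_T\le a_T$, the two players' total regret against $z^\circ$ in each round is at least
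$$1-\eta a_T-\tfrac38\ge\tfrac12.$$
Thus $T/2\le\mathrm{Reg}_x(T)+\mathrm{Reg}_y(T)\le20R_TW$. □
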